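# Near-Optimal Rate Control for Selfish Users with Non-concave Utilities on High-Capacity Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how efficiently a network with no central authority can share bandwidth among selfish users whose utilities are not concave. We assume that routes have at most $d$ links, that no user can request more than a fraction $1/K$ of a link ($d,K\ge2$), and that users value utility minus payment.

We construct a tariff, based on Erlang's loss formula, that each link computes from the rates and bids currently submitted to it. For arbitrary nondecreasing utilities, every outcome in which users have no regret, and hence every equilibrium, attains in expectation at least a fraction $\rho-3/\sqrt K$ of the global optimum. Here $\rho\in(0,1)$ solves $K(\rho-1-\ln\rho)=\ln d$, so $\rho\ge1-\sqrt{2\ln d/K}$. The bound does not depend on the size of the network or the scale of the utilities. Conversely, when demands are random and private, no mechanism based on one round of local messages can guarantee more than $\rho+4/\sqrt K$, even with obedient users.

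For $K$ above a constant multiple of $\ln d$, a second tariff has a loss of the same order and also stabilizes the rates. If utilities are continuous and increasing with finite willingness to pay, then price-based rate updates, made one at a time with any positive tolerance, stop at a feasible, near-optimal approximate equilibrium.

## I. Introduction

For concave utilities, link prices steer self-interested users to an optimal rate allocation [2], [3]. Streaming applications are better described by sigmoidal utilities [4], and for these a market-clearing price need not exist.

Lee, Mazumdar, and Shroff [1] showed that the usual price iteration can then oscillate and overload links. They sought an algorithm that is distributed, stable, efficient, and consistent with selfish behavior. Their proposal is *self-regulation*: a user withdraws after a long run of low net utility. Their efficiency theorem assumes that the users who withdraw carry a vanishing share of the utility, and they observe that identical users may all withdraw together. The withdrawal rule is also prescribed. Other behavior, such as returning after the price falls, is not analyzed.

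This leaves a basic question. Can links set prices so that *any* competent pursuit of net utility is nearly optimal, without concavity?

Large capacity alone is not enough. Consider a link of capacity $K$ divided in proportion to payments [2]. There are $2K$ users, each needing a full unit of rate. Half of them value it at $1/2$ and half at $1$. Suppose the low-value users all pay a common amount, uniform on $[0,1]$, and the others pay nothing. Every user has expected net utility zero. A fixed payment $t$ secures a unit with probability at most $t$, so nobody regrets this behavior. Half of the optimum is lost, for every $K$.

We answer the question with three results.

1. Under an explicit local tariff, every no-regret outcome loses at most a fraction $\sqrt{2\ln d/K}+3/\sqrt K$ of the optimum (Proposition 2). Users may be identical, synchronized, or arbitrarily different in value, and they may overbid.
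2. Under a second tariff, with loss $O(\sqrt{\ln d/K})$, the ordinary net utility maximization of [1] terminates when users update one at a time with a positive tolerance (Propositions 3 and 4). This holds for a class of continuous utilities that includes those of [1], and no withdrawal rule is needed.
3. Among one-round local mechanisms facing private random demands, the first tariff is optimal to within $7/\sqrt K$, uniformly in $d$ (Proposition 5). The smallest possible loss is therefore $(1+o(1))\sqrt{2\ln d/K}$ when $d\to\infty$ and $\ln d=o(K)$.

Work on non-concave rate control after [1] has mostly assumed cooperative users. It includes capacity conditions for the dual algorithm [5], convex relaxations [6], and duality gap bounds and algorithms [7], [8]. A loss of order $\sqrt{\ln d/K}$ is known for online packing when a central algorithm solves linear programs [9].

For strategic users, proportional allocation retains $3/4$ of the optimum at pure equilibria with concave utilities [10], and a constant fraction with subadditive ones [11]. With complementarities among $d$ items, the guarantee for simultaneous first-price auctions is of order $1/d$ [12].

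The closest work concerns large markets [13], [14], [15]. Feldman et al. [14] prove that simultaneous uniform-price auctions become efficient for general valuations. They assume a fixed number of goods, values bounded above and away from zero, bounded bids, and bidders who are independently absent with constant probability. Cole and Tao [15] treat auctions with gross substitutes and random supply. These papers analyze standard auctions. By designing the tariff, we remove the need for noise, value bounds, and a fixed network, and we obtain the sharp dependence on route length. To our knowledge, no such guarantee was known for any local mechanism.

Several ideas are borrowed. Admission by bid is the smart market of [16]. Proposition 1 is a smoothness argument in the sense of [17], [18]. The ratios of Erlang probabilities in our first tariff are the routing costs of Ott and Krishnan [19], and their weighting over bids resembles the prices of [20]. Paccagnan and Gairing [21] used Poisson-based taxes to obtain optimal equilibria in congestion games with known costs. The change of variables in our convergence proof follows the idea of [22].

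Section II gives the model, and Section III states the results. Section IV evaluates and discusses the bounds, and Section V concludes. Proofs are in the Appendix.

## II. System Description and Basic Problem

There are $L$ links and $N$ users. Link $l$ has capacity $C_l$ and is used by the set $S(l)$ of users. User $i$ has a nonempty route $T(i)$, a maximum rate $M_i>0$, and a utility $U_i$. Fix integers $d,K\ge2$.

**Assumptions:**

- (A1) $|T(i)|\le d$, and $M_i\le C_l/K$ for every $l\in T(i)$.
- (A2) $U_i:[0,M_i]\to[0,\infty)$ is nondecreasing, and $U_i(0)=0$.

The basic problem is

$$\mathrm{OPT}=\sup\Big\{\sum_iU_i(x_i):\ \sum_{i\in S(l)}x_i\le C_l\ \ \forall l,\quad 0\le x_i\le M_i\ \ \forall i\Big\}.$$

With $\lambda_{T(i)}=\sum_{l\in T(i)}\lambda_l$, its dual function is

$$Q(\lambda)=\sum_i\sup_{0\le x\le M_i}\{U_i(x)-\lambda_{T(i)}x\}+\sum_l\lambda_lC_l .$$

Weak duality gives $Q(\lambda)\ge\mathrm{OPT}$ for every $\lambda\ge0$.

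**Requests and admission.** User $i$ sends the same request $m_i=(x_i,b_i)$ to every link on its route. It consists of a rate $x_i\in[0,M_i]$ and a bid $b_i\ge0$ per unit rate. The *truthful request* for rate $x>0$ is $(x,U_i(x)/x)$, and for rate zero it is $(0,0)$. Users need not be truthful.

Each link sorts its requests by decreasing bid, breaking ties in any way, and admits the longest initial segment that fits its capacity. It charges each admitted user an amount $x_i\varphi_{il}$, specified below.

A user receives rate $x_i$ if all its links admit it, and zero otherwise. In either case it pays the links that admitted it. Its net utility $NU_i$ is its received utility minus its payments. Let $W$ be the total received utility. The received rates are always feasible.

**Selfish behavior.** Let $m$ be a random request profile with any joint distribution whose bids have finite mean. Write $m_{-i}$ for the profile with request $i$ deleted. The *regret* of user $i$ is

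$$r_i=\sup_x E\,NU_i(\text{truthful request for }x,\ m_{-i})-E\,NU_i(m).\tag{1}$$

Every Nash, correlated, or coarse correlated equilibrium has $r_i\le0$ for all $i$. For repeated play, we take $m$ to be the profile in a uniformly random round.

We also allow the utilities to be drawn independently from finite sets. In that case we require $m_{-i}$ to be independent of $U_i$, the rate $x$ in (1) may depend on $U_i$, and OPT denotes the expected optimum. This covers Bayes–Nash equilibria.

## III. Rate Control

### A. Tariffs and the Dual Problem

Consider one link and drop its index. Put $n=K-1$, and call $z_i=Kx_i/C\in[0,1]$ the *size* of request $i$. Let $Y(t)$ be the total size of requests with bids at least $t$, and let $Y_{-i}(t)$ be the same quantity without $i$.

**Properties of admission:**

- (R1) If $i$ is rejected, then $Y_{-i}(b_i)>n$.
- (R2) The admitted requests with bids at least $t$ have total size at least $\min\{Y(t),n\}$.

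Both hold because the requests preceding a rejected one have total size greater than $K-1$. For (R2), apply this to the first rejected request.

*Definition 1:* Let $0<\alpha\le1$ and $\delta\ge0$. A tariff is *$(\alpha,\delta)$-admissible* if there is a function $\pi$ of the link's requests such that, for every profile:

- (T1) $0\le\pi(m_{-i})\le\pi(m)$.
- (T2) An admitted user has $\varphi_i\le\pi(m_{-i})+\delta b_i$, and a rejected user has $b_i\le\pi(m_{-i})+\delta b_i$.
- (T3) $\sum_{i\text{ admitted}}z_i\varphi_i\ge\alpha K\pi(m)$.

Thus $\pi$ bounds the cost of using the link, whether through payment or rejection. Condition (T3) says that the link cannot deter newcomers with a high $\pi$ unless it collects nearly $\pi$ on its entire capacity.

*Proposition 1:* Assume (A1) and (A2). If every link uses an $(\alpha,\delta)$-admissible tariff, then every random profile as in Section II satisfies

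$$EW\ge\alpha(1-d\delta)\,\mathrm{OPT}-\sum_ir_i .$$

The same holds if each user is restricted to a set of rates containing zero, with (1) and OPT restricted accordingly.

*Proof:* See Appendix A. ■

It remains to make $\alpha$ close to one and $\delta$ much smaller than $1/d$, without knowing the utilities.

### B. The Erlang Tariff

For $0<a\le n$ and real $y$, define

$$I(y)=a\int_0^\infty e^{-au}(1+u)^y\,du .$$

This function is positive and increasing, and $I(0)=1$. Integration by parts gives

$$y\,I(y-1)=a\,(I(y)-1).\tag{2}$$

Hence $1/I(n)$ is Erlang's loss probability

$$B(a,n)=\frac{a^n/n!}{\sum_{j=0}^na^j/j!}.$$

The *Erlang tariff* charges an admitted user the unit price

$$\varphi_i=B(a,n)\int_0^{b_i}I\big(\min\{Y_{-i}(t),n\}\big)\,dt.\tag{3}$$

The user pays for each priority level up to its bid, at a rate that increases with the competing load at that level. The unit price never exceeds the bid.

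Let $h(u)=u-1-\ln u$. For $j\ge1$, let $\rho_j\in(0,1)$ solve $j\,h(\rho_j)=\ln d$, and put $\rho=\rho_K$.

*Proposition 2:* The Erlang tariff is $(a/K,\,B(a,n))$-admissible. With $a=n\rho_n$, under (A1) and (A2), every random profile as in Section II satisfies

$$EW\ge\Big(\rho-\frac3{\sqrt K}\Big)\mathrm{OPT}-\sum_ir_i,\qquad\text{where}\quad\rho\ge1-\sqrt{\frac{2\ln d}K}.$$

*Proof:* See Appendix B. ■

The rule of [1] adapts a user's rate to its received net utility. Proposition 2 shows that, under tariff (3), every such rule with small regret is efficient. Here is one example.

*Corollary 1:* In the setting of Proposition 2, with fixed utilities, give each user $J\ge2$ available rates, including zero. Let each user choose among the corresponding truthful requests by Exp3 [23], observing only its own net utility. The expected average of $W$ over $R$ rounds is at least

$$\Big(\rho-\frac3{\sqrt K}\Big)\mathrm{OPT}-O\Big(d\sqrt{\frac{J\ln J}R}\Big)\sum_iU_i(M_i),$$

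where OPT is taken over the available rates.

*Proof:* Since $\varphi_i\le b_i$, net utility lies in $[-dU_i(M_i),U_i(M_i)]$. For rewards in an interval of unit length, Exp3 has expected average regret $O(\sqrt{J\ln J/R})$ against each fixed action, also when the opponents adapt [23], [24]. Apply Proposition 2 with the restricted rate sets, as Proposition 1 allows. ■

### C. A Tariff That Stabilizes the Rates

Proposition 2 controls averages. A streaming user also needs its rate to settle.

Fix an integer $k$ with $2\le k<K/3$. Give request $j$ the weight $w_j=z_jb_j^{1/k}$, and let $e_k(w)=\sum_{|J|=k}\prod_{j\in J}w_j$ be the elementary symmetric polynomial. The *polynomial tariff* is

$$\pi(m)=\frac{e_k(w)}{\binom nk},\qquad\varphi_i=\pi(m_{-i})+\delta b_i,\qquad\delta=\frac{e^{-k^2/K}}k.\tag{4}$$

We call $\delta b_i$ the *bid fee*. It makes it costly to deter other users by overbidding.

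*Proposition 3:* The polynomial tariff is $(1-3k/K,\ \delta)$-admissible. In particular, assume (A1) and (A2), and let $k=\lceil\sqrt{K\ln(2d)}\rceil<K/3$. Then every random profile as in Section II satisfies

$$EW\ge(1-4k/K)\,\mathrm{OPT}-\sum_ir_i .$$

*Proof:* See Appendix C. ■

For convergence we add one assumption. The concave and sigmoidal utilities of [1] satisfy it when normalized to vanish at zero.

- (A3) $U_i$ is continuous, $U_i(x)>0$ for $x>0$, and $\lambda_i^{max}=\sup_{x>0}U_i(x)/x<\infty$.

Quote user $i$ the path price $p_i=\sum_{l\in T(i)}\pi_l(m_{-i})$, and define its possible gain

$$g_i=\max_x\{U_i(x)-p_ix\}-\big(U_i(x_i)-p_ix_i\big).$$

**Update rule.** Fix a tolerance $\tau\ge0$ and start from zero rates. User $i$ is *eligible* if $g_i>\tau$ or $U_i(x_i)-p_ix_i<0$. At each step, any one eligible user switches to the truthful request for a maximizer of $U_i(x)-p_ix$. A *rest point* is a truthful profile with no eligible user.

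Let $v_+=\max_i\lambda_i^{max}$ and $v_-=\min_iU_i(M_i)/M_i$.

*Proposition 4:* Assume (A1)–(A3), with fixed utilities and tariff (4).

(a) If $\tau>0$, every order of updates reaches a rest point in at most

$$\frac{2N}\tau\Big(\frac{v_+}{v_-}\Big)^{1/k}\sum_iU_i(M_i)$$

steps. A rest point also exists for $\tau=0$.

(b) At every rest point, all requests are admitted and

$$W\ge(1-3k/K)(1-d\delta)\,\mathrm{OPT}-N\tau .$$

(c) At every rest point, user $i$ can gain at most $\tau+d\delta\,U_i(x_i)$ by any change of rate and bid. If the bid fee is waived, it can gain at most $\tau$, so rest points for $\tau=0$ are exact Nash equilibria.

*Proof:* See Appendix D. ■

For $k$ equal to a fixed fraction of $K$, the factor $d\delta$ in (c) is exponentially small in $K$.

### D. The Worst Case

A *one-round local mechanism* lets each user send an arbitrary message to each link on its route. Each link uses its messages and its own independent randomness to set charges and to grant rates within its capacity. A user receives the smallest of its grants, up to $M_i$. The mechanism is *anonymous* if all links use the same rule and that rule treats senders symmetrically. With uniformly random tie-breaking and equal capacities, both of our tariffs are of this kind.

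The bad example in [1] consists of identical sigmoidal users. Such users, suitably routed, limit every one-round local mechanism. Define

$$\theta=\frac1K\int_0^\infty\Pr\{\mathrm{Poisson}(t)<K\}^d\,dt .$$

*Proposition 5:* For all integers $d,K\ge2$ and every $\eta>0$, there are a network satisfying (A1), a smooth sigmoidal utility $U$, and a number $\sigma\in(0,1)$ with the following properties.

(a) Let every user have utility $U$. Then every anonymous one-round local mechanism with finitely many messages has a mixed Nash equilibrium with $EW\le(\theta+\eta)\mathrm{OPT}$.

(b) Let each user independently have utility $U$ with probability $\sigma$, and utility zero otherwise. Then every one-round local mechanism has $EW\le(\theta+\eta)\mathrm{OPT}$ whenever each user's messages depend only on its own utility and private randomness. The link rules and user strategies may be tailored to the network.

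Moreover,

$$\theta\le\rho+\frac4{\sqrt K},\qquad1-\theta\ge\frac1{12}\min\Big\{\frac12,\sqrt{\frac{\ln d}K}\Big\}.\tag{5}$$

*Proof:* See Appendix E. ■

Proposition 2 applies to the random demands in (b). In the worst case, therefore, selfish users under the Erlang tariff come within $7/\sqrt K$ of obedient users under the best one-round local mechanism. By (5), the loss in Proposition 3 also has the optimal order for every $d\ge2$.

### E. Complexity

A request consists of two numbers. A link needs only its own capacity, $K$, $d$, and its current requests. After sorting, (3) is a finite sum.

For (4), the link maintains $e_0(w),\dots,e_k(w)$. The recursion $e_j(w_{-i})=e_j(w)-w_ie_{j-1}(w_{-i})$ gives a quote in $O(k)$ arithmetic operations. Quotes can be added along the route in a packet header, as in [1]. Unlike the links of [1], ours must process individual requests and be able to refuse them.

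## IV. Numerical Values and Discussion

The following numbers are evaluations of the bounds, not simulations. Take $K=10^4$ and $d=20$.

- By (7) in Appendix B, the Erlang tariff guarantees more than $96\%$ of the optimum at every equilibrium.
- The polynomial tariff with $k=200$ guarantees more than $93\%$, with $d\delta<0.002$.
- With $k=400$, it guarantees more than $87\%$, with $d\delta<10^{-8}$.

The proof of Proposition 1 is unchanged if users also choose among routes satisfying (A1), with regret and $Q$ defined over rates and routes. Propositions 2 and 3 therefore cover selfish routing as well, a use of prices suggested in [1].

The results have the following limits. We do not prove convergence of rates under the Erlang tariff, and users can be interrupted during the transient of the polynomial tariff. The guarantee for *all* equilibria in Proposition 3 uses the bid fee, whereas the *exact* equilibria of Proposition 4 are obtained by waiving it. Collusive behavior with large regret is not covered. Finally, Proposition 5 does not limit protocols that negotiate over many rounds with a fixed population, or that let a link see the decisions of other links.

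## V. Conclusion

When each user is small relative to its links, neither concavity nor a prescribed withdrawal rule is needed for efficient rate control. A local tariff makes every no-regret outcome nearly optimal once $K$ is large compared with $\ln d$, in networks of any size. Among one-round local mechanisms with private demands, its guarantee is optimal to within $7/\sqrt K$. At the cost of a constant factor in the loss, sequential selfish updates also terminate for utilities satisfying (A3). It remains open whether one tariff can combine termination with the sharp leading constant.

## Appendix

### A. Proof of Proposition 1

Let $\lambda_l=E\pi_l(m)$. Suppose user $i$ deviates to a truthful request $(x,b)$, so that $xb=U_i(x)$. For $l\in T(i)$, let $c_l$ be its payment if $l$ admits it, and let $c_l=U_i(x)$ otherwise. In both cases (T2) gives

$$c_l\le x\,\pi_l(m_{-i})+\delta U_i(x).$$

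Its net utility is at least $U_i(x)-\sum_lc_l$, because a rejection contributes a term that cancels $U_i(x)$. The deviation therefore yields at least

$$(1-d\delta)U_i(x)-x\sum_{l\in T(i)}\pi_l(m_{-i}).$$

Take expectations. By (T1) and the independence of $U_i$ and $m_{-i}$,

$$E\,NU_i(m)+r_i\ge s_i:=E\sup_x\{(1-d\delta)U_i(x)-\lambda_{T(i)}x\}\ge0 .$$

By (T3), the expected revenue of link $l$ is at least $\alpha C_l\lambda_l$. Since $W$ is total net utility plus total revenue,

$$EW+\sum_ir_i\ge\sum_is_i+\alpha\sum_lC_l\lambda_l\ge\alpha\Big(\sum_is_i+\sum_lC_l\lambda_l\Big).$$

The right side is nonnegative, which settles the case $d\delta\ge1$. If $d\delta<1$, it equals $\alpha(1-d\delta)\,E\,Q\big(\lambda/(1-d\delta)\big)$, and weak duality finishes the proof. Restricting the rates changes none of these steps. ■

### B. Proof of Proposition 2

Put $\delta=B(a,n)$, $y(t)=\min\{Y(t),n\}$, and

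$$\pi(m)=\delta\int_0^\infty\big(I(y(t))-1\big)\,dt .$$

The integrand is nonnegative, vanishes beyond the largest bid, and does not increase when a request is deleted. This proves (T1).

The expression (3) is at most $\delta b_i+\pi(m_{-i})$. For a rejected user, (R1) shows that it equals $b_i$. This proves (T2).

For (T3), we have $\min\{Y_{-i}(t),n\}\ge y(t)-1$. By (R2) and (2),

$$\sum_{i\text{ admitted}}z_i\varphi_i\ge\delta\int_0^\infty I(y(t)-1)\sum_{\substack{i\text{ admitted}\\ b_i\ge t}}z_i\,dt\ge\delta\int_0^\infty y(t)\,I(y(t)-1)\,dt=a\,\pi(m).$$

Now let $a=n\rho_n$. Stirling's inequality gives

$$\Pr\{\mathrm{Poisson}(a)=n\}\le\frac{e^{-nh(\rho_n)}}{\sqrt{2\pi n}}=\frac1{d\sqrt{2\pi n}}.$$

Also $\Pr\{\mathrm{Poisson}(a)\le n\}\ge1/2$, since $a\le n$ and $n$ is a median of $\mathrm{Poisson}(n)$. The ratio of these probabilities is $\delta$, so $d\delta\le1/\sqrt n$.

The function $h(1-\epsilon)/\epsilon^2=\frac12+\frac\epsilon3+\cdots$ is increasing and at least $1/2$. The second fact gives $1-\rho\le\sqrt{2\ln d/K}$. Since $\rho_n<\rho$, the first gives $n(1-\rho_n)^2\le K(1-\rho)^2$, and hence $\rho_n\ge\rho-1/K$. Therefore

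$$\frac aK(1-d\delta)\ge\rho_n-\frac1K-\frac1{\sqrt n}\tag{6}$$

and

$$\frac aK(1-d\delta)\ge\rho-\frac2K-\frac1{\sqrt{K-1}}\ge\rho-\frac3{\sqrt K}.\tag{7}$$

Apply Proposition 1. ■

### C. Proof of Proposition 3

For any set $A$ of requests, any nonnegative vector $u$, and any integer $j\ge0$,

$$\sum_{i\in A}z_i\,e_j(u_{-i})\ge\Big(\sum_{i\in A}z_i-j\Big)e_j(u).\tag{8}$$

Indeed, the monomial indexed by a set $J$ has coefficient $\sum_{i\in A\setminus J}z_i$ on the left, and every size is at most one.

Property (T1) is clear, and so is (T2) for admitted users.

Suppose $i$ is rejected. Let $z'$ list the sizes of the other requests with bids at least $b_i$. By (R1), their sum $Y$ exceeds $n$. Applying (8) to $z'$ gives $(j+1)e_{j+1}(z')\ge(Y-j)e_j(z')$. Hence $e_k(z')>\binom nk$. Since $e_k(w_{-i})\ge b_ie_k(z')$,

$$i\text{ rejected and }b_i>0\quad\Longrightarrow\quad\pi(m_{-i})>b_i .\tag{9}$$

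This proves (T2), the case $b_i=0$ being trivial.

For (T3), let $Z$ be the admitted size and put $s=K-2k$. By (8),

$$\sum_{i\text{ admitted}}z_i\,\pi(m_{-i})\ge(Z-k)\pi(m)=(K-3k)\pi(m)-(s-Z)\pi(m).$$

If $Z\ge s$, we are done. Otherwise $Z<n$, so all requests are admitted. By Hölder's inequality,

$$k!\,e_k(w)\le\Big(\sum_iw_i\Big)^k\le Z^{k-1}\sum_iz_ib_i .$$

Also $k!\binom nk\ge(K-k)^k$, and $(s-Z)Z^{k-1}\le s^k/k$ for $0\le Z\le s$. Thus

$$(s-Z)\pi(m)\le\frac1k\Big(\frac{K-2k}{K-k}\Big)^k\sum_iz_ib_i\le\delta\sum_iz_ib_i .$$

The bid fees cover the shortfall, which proves (T3).

For the stated choice of $k$, we have $k^2\ge K$ and $d\delta\le1/(2k)\le k/K$. Apply Proposition 1. ■

### D. Proof of Proposition 4

*Part (a).* Let $V_i$ be the least concave majorant of $U_i$. It is nondecreasing and Lipschitz, with $V_i(0)=0$ and $V_i(M_i)=U_i(M_i)$.

If $x'$ maximizes $U_i(x)-px$, then the line $U_i(x')+p(x-x')$ majorizes $V_i$. So $x'$ also maximizes $V_i(x)-px$, and $V_i(x')=U_i(x')$. Thus $V_i=U_i$ at every rate that user $i$ visits.

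Put $\beta_i(x)=V_i(x)/x\in[v_-,v_+]$ and $\omega_i(x)=x\beta_i(x)^{1/k}$, with $\omega_i(0)=0$. The weight of user $i$ at link $l$ is $(K/C_l)\,\omega_i(x_i)$. Almost everywhere,

$$\omega_i'=\beta_i^{1/k}\Big(1-\frac1k+\frac{V_i'}{k\beta_i}\Big).$$

Concavity gives $0\le V_i'\le\beta_i$. Hence $\omega_i$ is Lipschitz, with

$$\tfrac12v_-^{1/k}\le\omega_i'\le v_+^{1/k}.\tag{10}$$

Let $w^l$ be the weight vector at link $l$, and define

$$\Phi=\sum_i\int_0^{x_i}V_i'(u)\,\omega_i'(u)\,du-\sum_l\frac{C_l}K\,\frac{e_{k+1}(w^l)}{\binom nk}.$$

Initially $\Phi=0$, and always $\Phi\le v_+^{1/k}\sum_iU_i(M_i)$.

Since $e_{k+1}(w)=e_{k+1}(w_{-i})+w_ie_k(w_{-i})$, a move by user $i$ from $x$ to $x'$ changes $\Phi$ by

$$\int_x^{x'}\big(V_i'(u)-p_i\big)\,\omega_i'(u)\,du .$$

The factor $V_i'-p_i$ is nonnegative to the left of the maximizer $x'$ and nonpositive to its right. By (10), for either direction of movement, the change is at least

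$$\tfrac12v_-^{1/k}\int_x^{x'}\big(V_i'(u)-p_i\big)\,du=\tfrac12v_-^{1/k}g_i\ge0 .$$

Call a step *large* if $g_i>\tau$. The number of large steps is therefore at most $2(v_+/v_-)^{1/k}\sum_iU_i(M_i)/\tau$.

In any other step, $V_i(x)-p_ix<0$. This concave function of the rate vanishes at zero, so it stays negative beyond $x$. Hence $x'<x$, and no quoted price rises.

Just after any user $j$ moves, $U_j(x_j)-p_jx_j\ge0$. This remains true until the next large step. So each large step is followed by at most $N-1$ consecutive steps that are not large. The first step is large, and the stated bound follows.

For $\tau=0$, take a limit point of the rate vectors of rest points as $\tau\downarrow0$. Truthful weights are proportional to $x_i^{1-1/k}U_i(x_i)^{1/k}$, so prices and gains are continuous in the rates. All gains vanish at the limit, which is therefore a rest point.

*Part (b).* Suppose some link rejects a request. Its first rejected request has $x_i>0$, and hence $b_i>0$. By (9), $p_i>b_i=U_i(x_i)/x_i$, so user $i$ is eligible. This is a contradiction.

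Put $\lambda_l=\pi_l(m)$ and $\alpha=1-3k/K$. Since $p_i\le\lambda_{T(i)}$,

$$U_i(x_i)-p_ix_i\ge\max_x\{U_i(x)-\lambda_{T(i)}x\}-\tau .$$

Since $x_ib_i=U_i(x_i)$, property (T3) gives $\sum_ip_ix_i+d\delta W\ge\alpha\sum_l\lambda_lC_l$. Adding these inequalities yields $(1+d\delta)W\ge\alpha Q(\lambda)-N\tau$, which implies (b).

*Part (c).* The price $p_i$ does not depend on $m_i$, and a request that is rejected somewhere earns at most zero. So no request earns more than $\max_x\{U_i(x)-p_ix\}$. The current request earns this amount less $g_i\le\tau$, and less bid fees of at most $d\delta U_i(x_i)$. ■

### E. Proof of Proposition 5

We use three published results.

- Every finite game has a mixed equilibrium that is invariant under all symmetries of the game [25].
- A sum of independent Bernoulli variables with means at most $\epsilon$ is within total variation distance $\epsilon$ of the Poisson variable with the same mean [26].
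- Fix $d$. If a $d$-uniform hypergraph has all degrees $(1+o(1))D$ and all codegrees $o(D)$, with $D\to\infty$, then its edges can be partitioned into $(1+o(1))D$ matchings [27].

*The network.* Users are the points of $\mathbb Z_q^d$, for large $q$. Links are the axis-parallel lines, and each user uses the $d$ lines through it. These routes are paths in a $d$-hop network whose $j$th hop consists of the lines in direction $j$. Set $C_l=K$ and $M_i=1$.

Let $c=K/(K+1)$ and $\eta'>0$. Take for $U$ a steep logistic function with inflection point $(1+c)/2$, normalized so that $U(0)=0$ and $U(1)=1$. If it is steep enough, then $U(x)\le\eta'x$ on $[0,c]$.

Call a user *active* if its utility is $U$, and *served* if it is active and receives more than $c$. A link grants more than $c$ to at most $K$ users. The links in one direction partition the users, so the total received rate is at most $Kq^{d-1}$. Hence

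$$W\le\#\{\text{served users}\}+\eta'Kq^{d-1}.\tag{11}$$

*The optimum.* In (a), give rate one to the users whose coordinate sum modulo $q$ lies in $\{0,\dots,K-1\}$. This shows that $\mathrm{OPT}\ge Kq^{d-1}$.

In (b), fix $\sigma$ and let $q\to\infty$. By Chernoff's bound, with probability tending to one every link has $(1+o(1))\sigma q$ active users. Two links share at most one user. By [27], the $(1+o(1))\sigma q^d$ active users split into $(1+o(1))\sigma q$ classes of link-disjoint routes. Serving the $K$ largest classes shows that $\mathrm{OPT}\ge(1-o(1))Kq^{d-1}$.

*The strategies.* In (a), translations of $\mathbb Z_q^d$ are symmetries of the game. By [25], there is an equilibrium in which all users independently draw their $d$-tuples of messages from one distribution. We use this equilibrium. In (b), we use the given strategies.

Let $\zeta_i$ consist of the activity and the messages of user $i$. In both cases the $\zeta_i$ are independent. Define

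$$f_{il}=\mathbf 1\{i\text{ active}\}\,\Pr\{l\text{ grants }i\text{ more than }c\mid\zeta_i\}.$$

The lines through $i$ share no other user, so their decisions are independent given $\zeta_i$. By the arithmetic–geometric mean inequality,

$$\Pr\{i\text{ served}\}=E\prod_{l\in T(i)}f_{il}\le\frac1d\sum_{l\in T(i)}Ef_{il}^d .\tag{12}$$

*One link.* Put $F(t)=\Pr\{\mathrm{Poisson}(t)<K\}$ and

$$H(t)=E\min\{\mathrm{Poisson}(t),K\}=\int_0^tF(u)\,du .$$

Fix $l$ and $s\in(0,1)$. Let $X$ count the users $i\in S(l)$ with $f_{il}>s$, and let $t=EX$. At most $\min\{X,K\}$ of these users are granted more than $c$. This is the feasibility inequality familiar from reduced-form auctions [28], and it gives

$$\sum_{i\in S(l)}E(f_{il}-s)^+\le E\min\{X,K\}-st .$$

The count $X$ is a sum of independent Bernoulli variables. We claim that $E\min\{X,K\}\le H(t)+\xi$, for a small $\xi$ that does not depend on $l$, $s$, or the mechanism.

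In (b), the Bernoulli means are at most $\sigma$, so [26] allows $\xi=K\sigma$. In (a), they all equal $t/q$ by anonymity. Use [26] when $t\le\sqrt q$, and the trivial bound $K$ otherwise. This allows $\xi=\max\{K/\sqrt q,\ K-H(\sqrt q)\}$, which tends to zero.

Since $H(t)-st=\int_0^t(F(u)-s)\,du$, we obtain

$$\sum_{i\in S(l)}E(f_{il}-s)^+\le\int_0^\infty(F(u)-s)^+\,du+\xi .$$

For $f\in[0,1]$, we have $f^d=\int_0^1d(d-1)s^{d-2}(f-s)^+\,ds$. Integrating against this weight gives

$$\sum_{i\in S(l)}Ef_{il}^d\le K\theta+d\xi .$$

There are $dq^{d-1}$ links, so (11) and (12) yield

$$EW\le Kq^{d-1}\big(\theta+d\xi/K+\eta'\big).$$

Choose $\eta'$ and $\sigma$ small, and then $q$ large. This proves (a) and (b).

*The estimates (5).* Let $\Gamma,\Gamma_1,\dots,\Gamma_d$ be independent Gamma variables with shape $K$ and scale one. Then $F(t)=\Pr\{\Gamma>t\}$, so $K\theta=E\min_j\Gamma_j$.

Since $K!\le e\sqrt K(K/e)^K$, the density of $\Gamma$ at $t\in[K\rho,K]$ is at least

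$$\frac{e^{-Kh(t/K)}}{e\sqrt K}\ge\frac1{ed\sqrt K}.$$

Hence $F(t)^d\le\exp\big(-(t-K\rho)/(e\sqrt K)\big)$ on that interval. Splitting the integral at $K\rho$ and $K$ gives

$$K\theta\le K\rho+e\sqrt K+E(\Gamma-K)^+\le K\rho+\big(e+\tfrac12\big)\sqrt K .$$

This proves the first estimate.

By Jensen's inequality, $K\theta\le E\min\{\Gamma_1,\Gamma_2\}\le E\min\{\Gamma,K\}$. Therefore

$$1-\theta\ge\frac{E(K-\Gamma)^+}K=\frac{K^Ke^{-K}}{K!}\ge\frac1{e\sqrt K}.$$

Together with the first estimate, this gives $1-\rho\le(1+4e)(1-\theta)\le12(1-\theta)$. Finally, $h(1-\epsilon)\le\epsilon^2$ for $0\le\epsilon\le1/2$, so $1-\rho\ge\min\{1/2,\sqrt{\ln d/K}\}$. ■
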